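# MANY-SIDED WATERMARK EMBEDDING AND DETECTION

Claude

*Autonomous unpublished manuscript*

### Exact asymptotic limits for Gaussian hosts under Gaussian noise attacks

# ABSTRACT

An embedder that knows the host can either cancel it or make use of it. Zhong's double-sided scheme makes use of it, and can therefore spend the full distortion allowance of every sample. We ask how well such schemes can do against all possible embedders and blind detectors.

We treat a white Gaussian host of variance $\sigma_X^2$ and white Gaussian attack noise of variance $\sigma_V^2$. The total embedding energy is at most $d^2\sigma_V^2$, and the number of samples is unrestricted. Put
$$\rho=\frac{\sigma_X}{\sqrt{\sigma_X^2+\sigma_V^2}},\qquad \theta=d-Q^{-1}(\beta),$$
and let $d\to\infty$ with the variances and $\beta\in(0,1)$ fixed. We prove that the smallest false alarm probability at miss probability $\beta$ is
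$$(1+o(1))\,e^{-\gamma}\rho\, e^{-\theta^2/2},$$
where $\gamma$ is Euler's constant. We also prove that the largest number of messages that can be hidden with average error probability $\beta$ is
$$(1+o(1))\,\rho^{-1}e^{\theta^2/2}.$$

Both limits are attained by a many-sided form of the double-sided scheme, which never rejects the host. Thus, for weak watermarks in this model, no quantization scheme improves on it by even a constant factor.

# Chapter 1 Introduction

## 1.1 Background

A watermark must be too weak to perceive, and it must usually be found without the original work. The detector thus faces both the attack noise and the host. The embedder, however, sees the host, and much of watermarking theory concerns what it should do with that knowledge.

## 1.2 Previous work

### (1) Rejecting the host

Costa [2] showed that Gaussian interference known to the encoder does not reduce capacity. Quantization index modulation [3] and improved spread spectrum [4] cancel part or all of the host interference. The size of their changes depends on the host.

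### (2) Using the host

Zhong [1] objected that this dependence fits poorly with perceptual constraints. His double-sided scheme adds a pattern of fixed strength, with the sign that agrees with the host, and thresholds the absolute correlation. A related sign rule appears in Merhav and Sabbag [5]. Zhong stresses that detection and decoding are different problems. He closes by asking whether quantization really outperforms spread spectrum under perceptual allowances.

Selecting the best of several patterns is known as informed coding [6, 7]. Liu and Viswanath [8] proved that doing so with orthogonal patterns attains the capacity per unit energy of Costa's channel.

### (3) Performance limits

For detection, [5, 9] optimize error exponents over detectors restricted to certain statistics. Furon [10] optimizes asymptotic efficacy. In [11] he compares known schemes with a bound derived from Costa's argument.

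For decoding, Scarlett [12] showed that the host does not affect the second-order term at fixed power. His converse reveals the host to the decoder. Polyanskiy, Poor and Verdú [13] found the number of messages at finite energy, without a host, up to a bounded factor.

## 1.3 The task of this work

We determine the optimal false alarm probability and the optimal number of messages up to a factor $1+o(1)$, in the Gaussian model of Chapter 2. Our construction is essentially that of [7, 8], with the sign rule of [1]. The contribution is the matching converses, which cover every embedder and every detector or decoder. They cannot be obtained by revealing the host, because blind receivers turn out to lose an unbounded factor.

Chapter 2 states the results and Chapter 3 analyzes the scheme. Chapters 4 and 5 prove the converses, and Chapter 6 concludes. Appendix A proves an inequality for Gaussian maxima.

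# Chapter 2 Problem Formulation

## 2.1 Notation

The standard normal density, distribution function and tail are $\varphi$, $\Phi$ and $Q$. Put $\psi=-\ln Q$. For $x\ge1$,
$$x\le\psi'(x)\le x+1,\qquad 0\le\psi(x)-x^2/2-\ln(x\sqrt{2\pi})=O(x^{-2}).\tag{2.1}$$
We write $G$ for a standard normal vector and $|\cdot|$ for the Euclidean or Hilbert–Schmidt norm. The Gumbel variable $\Gamma_0$ has $\Pr(\Gamma_0\le y)=\exp(-e^{-y})$ and mean $\gamma=0.5772\ldots$

## 2.2 Host, distortion and attack

Rescale so that $\sigma_V=1$, and put $q=\sigma_X^2$. The host $X\sim\mathcal N(0,qI_N)$, the noise $V\sim\mathcal N(0,I_N)$ and a key $K$ are independent. The embedder forms $S$ from $(K,X)$, subject to
$$|S-X|\le d\quad\text{almost surely}.\tag{2.2}$$
The key is arbitrary and absorbs any randomization.

In *watermark verification*, the detector accepts on a measurable set $A_K$, and
$$p_{fa}=\Pr(X+V\in A_K),\qquad p_m=\Pr(S+V\notin A_K).$$
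In *data hiding*, $S$ also depends on one of $M$ equiprobable messages. The decoder estimates the message from $(K,S+V)$.

We fix $q>0$ and $\beta\in(0,1)$, and put
$$z=Q^{-1}(\beta),\qquad\theta=d-z,\qquad\ell=\ln\theta,\qquad\rho=\sqrt{q/(1+q)}.$$
Limits are taken as $d\to\infty$.

## 2.3 Main results

**Theorem 2.1 (watermark verification).**

(a) Every scheme satisfying (2.2) and $p_m\le\beta$ has
$$p_{fa}\ge(1-o(1))\,e^{-\gamma}\rho\, e^{-\theta^2/2},$$
uniformly over $N$ and over schemes.

(b) Let $a_1,\dots,a_N\ge0$ be deterministic allowances, known to the detector, with $\sum a_i^2=d^2$ and $d\max_i a_i\to0$. There is a many-sided scheme with $|S_i-X_i|=a_i$ for every $i$, with $p_m\le\beta$, and with
$$p_{fa}\le(1+o(1))\,e^{-\gamma}\rho\, e^{-\theta^2/2}.$$

For equal allowances, the condition in (b) is $N/d^4\to\infty$.

**Theorem 2.2 (data hiding).** Let $M^*$ be the largest number of messages over all $N$ and all schemes satisfying (2.2) with average error probability at most $\beta$. Then
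$$M^*=(1+o(1))\,\rho^{-1}e^{\theta^2/2}.$$
A many-sided scheme with $|S_i-X_i|=d/\sqrt N$ and sufficiently large $N$ attains this asymptotically.

## 2.4 Tools

We use the following standard facts, also in conditional form.

**(T1)** The variational inequality is $E_\mu F\le D(\mu\|\nu)+\ln E_\nu e^F$. For an event $\mathcal E$ it gives
$$\mu(\mathcal E)\ln\frac1{\nu(\mathcal E)}\le D(\mu\|\nu)+\ln2.$$

**(T2)** Any law $\mu$ can be coupled to $\nu=\mathcal N(x,tI)$ with mean squared distance at most $2tD(\mu\|\nu)$ [14].

**(T3)** Suppose a process is a Brownian motion with adapted drift $u_t$ under $\nu$, and $D(\mu\|\nu)<\infty$. Under $\mu$ it is a Brownian motion with a drift $b_t$ satisfying $E_\mu\int|b_t-u_t|^2dt\le2D(\mu\|\nu)$. This is Föllmer's entropy bound; see [15].

**(T4)** The mutual information $I(W;\sqrt r\,W+G)$ is half the integral over $[0,r]$ of the minimum mean squared error, which is nonincreasing [16].

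**(T5)** For a vector field $F$ in the Gaussian Sobolev space [17],
$$E\big(\langle F(G),G\rangle-\operatorname{div}F(G)\big)^2\le E|F(G)|^2+E|\nabla F(G)|^2.$$

Euler's constant enters the converses through the next lemma, proved in Appendix A.

**Lemma 2.3.** Let $w_j$ be finitely many unit vectors, and let $p_j\ge0$ have sum at most one. Put
$$\Gamma=\max\{\ln p_j+\psi(\langle w_j,G\rangle):\ \langle w_j,G\rangle\ge t\},$$
with $\max\emptyset=-\infty$. Then $\Gamma$ is stochastically dominated by $\Gamma_0+c(t)$. Here $c(t)$ depends only on $t$ and tends to zero as $t\to\infty$.

# Chapter 3 Many-Sided Embedding and Detection

## 3.1 Embedding rules

The key consists of $L$ unit vectors $w_j=(\pm a_1,\dots,\pm a_N)/d$ with independent fair signs. Let $W$ be the vector among $\pm w_1,\dots,\pm w_L$ most correlated with the host. The rules are
$$S=X+dW,\qquad\text{accept } Y \text{ if }\ \max_j|\langle w_j,Y\rangle|>y_0.\tag{3.1}$$
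With $L=1$ and equal allowances, this is the double-sided scheme of [1]. Fix $\iota>0$ and choose
$$t=\theta\sqrt q,\qquad L=\left\lceil\frac1{2Q(t)}\right\rceil,\qquad y_0=(1+q)\theta+\frac{\gamma-\iota}{\theta}.$$

We need a standard moderate deviation estimate.

**Lemma 3.1.** If $\sum b_i^2=1$, $x\to\infty$ and $x^4\sum b_i^4\to0$, then $\Pr(\sum\pm b_i>x)\sim Q(x)$.

*Proof.* Tilt the sum exponentially with parameter $x$. Its log moment generating function is $x^2/2+o(1)$. The tilted mean is $x+o(1/x)$ and the tilted variance is $1+o(x^{-2})$. The third absolute central moments sum to at most $8(\sum b_i^4)^{1/2}=o(x^{-2})$.

By the Berry–Esseen theorem, the tilted distribution function of the sum minus $x$ is within $o(1/x)$ of $\Phi$. The required probability is therefore
$$e^{-x^2/2+o(1)}\left(\int_0^\infty e^{-xy}\varphi(y)\,dy+o(1/x)\right)\sim Q(x).\qquad∎$$

## 3.2 Performance for watermark verification

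*Proof of Theorem 2.1(b).* Without a watermark, each correlation is $\mathcal N(0,1+q)$. Hence
$$p_{fa}\le2LQ\big(y_0/\sqrt{1+q}\big)\sim e^{-\gamma+\iota}\rho\, e^{-\theta^2/2}.$$

Put $\hat\sigma^2=\sum a_i^2X_i^2/d^2$. Since $\sum a_i^4\to0$, this variable has mean $q$ and variance $o(\theta^{-4})$. In particular $E|\hat\sigma-\sqrt q|=o(\theta^{-2})$. Also, $\sum a_i^4X_i^4$ has mean $o(1)$ and variance $o(\theta^{-4})$. By Chebyshev's inequality, Lemma 3.1 applies uniformly to $b_i=a_iX_i/(d\hat\sigma)$, for $x$ of order $\theta$, outside a set of hosts of probability $o(\theta^{-2})$.

Write $\langle W,X\rangle=\hat\sigma(t+\Gamma/t)$. For the remaining hosts,
$$\Pr(\Gamma\le y\mid X)=\exp\big(-(1+o(1))e^{-y}\big)\quad\text{uniformly for }|y|\le2\ell.\tag{3.2}$$
Let $\bar\Gamma$ be $\Gamma$ clipped to $[-2\ell,2\ell]$. Then $E\bar\Gamma\to\gamma$ and $\Pr(\Gamma\ne\bar\Gamma)=O(\theta^{-2})$. The variable $\langle W,V\rangle$ is standard normal and independent of $(K,X)$. Consequently,
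$$p_m\le E\,\Phi\!\left(-z+\frac{\gamma-\iota-\bar\Gamma}{\theta}\right)+o(1/\theta)=\beta-\frac{\iota\varphi(z)+o(1)}{\theta}.$$
This is eventually below $\beta$. Let $\iota$ decrease to zero sufficiently slowly. ∎

## 3.3 Performance for data hiding

*Proof of the lower bound in Theorem 2.2.* Take $M=\lfloor\rho^{-1}e^{\theta^2/2-\iota}\rfloor$. Assign to each message its own $L$ normalized rows of a Hadamard matrix of order $N\ge ML$. Embed by (3.1), using the rows of the message. Decode to the owner of the row with the largest absolute correlation.

The competing correlations are independent $\mathcal N(0,1+q)$ variables, independent of those of the true message. Since $2(M-1)LQ(\theta\sqrt{1+q})\to e^{-\iota}$, their largest magnitude is $(1+q)\theta+(\Gamma'-\iota)/\theta$, where the law of $\Gamma'$ also has the form (3.2). The error probability is at most
$$E\,\Phi\!\left(-z+\frac{\bar\Gamma'-\bar\Gamma-\iota}{\theta}\right)+o(1/\theta)=\beta-\frac{\iota\varphi(z)+o(1)}\theta.$$
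Again let $\iota$ decrease slowly to zero. ∎

# Chapter 4 Optimality for Watermark Verification

The idea is that a nearly optimal scheme must reveal one coordinate of the host very precisely. In unwatermarked content that coordinate has posterior standard deviation $\rho$. The watermark pins it to a width of about $1/\theta$, and part of the embedding energy is spent on this information. Lemma 2.3 fixes the exact cost.

It suffices to treat a sequence of schemes with $d\to\infty$, $p_m\le\beta$ and
$$\alpha:=p_{fa}\le e^{-\theta^2/2}.\tag{4.1}$$
By appending a sample that the detector ignores, we may assume $S=X+dW$ for a unit vector $W=W(K,X)$. Fix $\eta\in(0,1/4)$. Constants $C$ depend only on $q,\beta,\eta$, and no estimate depends on $N$. Put
$$k=\ell^4,\qquad\varepsilon=k^2/\theta^2,\qquad T=1-\varepsilon.$$

## 4.1 A law at the detection threshold

Under the null law $P$, let $(B_t)_{-q\le t\le1}$ be a Brownian motion independent of $K$, with $B_{-q}=0$. Set $X=B_0$ and $Y=B_1$. Decompose
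$$B_T-X=\Lambda W+Z,\qquad Z\perp W,\qquad\Xi=(K,X,Z).$$
Under $P$, the variable $\Lambda$ is $\mathcal N(0,T)$ and independent of $\Xi$. With $G^\perp$ the component of a fresh $G$ orthogonal to $W$, define
$$s_0(\lambda)=\Pr\big(X+Z+\lambda W+\sqrt\varepsilon\,G^\perp\in A_K\mid\Xi\big).$$
Then
$$\alpha=E_P\int s_0(\lambda)\varphi(\lambda)\,d\lambda,\qquad1-p_m=E_P\int s_0(\lambda)\varphi(\lambda-d)\,d\lambda.$$

Put $x_0=2\ell/d$ and $s=s_0\mathbf 1_{[\theta-x_0,\infty)}$. Below $\theta-x_0$ we have $\varphi(\lambda-d)/\varphi(\lambda)\le\theta^{-2}e^{\theta^2/2}$. By (4.1), replacing $s_0$ by $s$ loses at most $\theta^{-2}$ of detection probability. Define $\Delta=\Delta(\Xi)\in[-x_0,\infty]$ by
$$\int s(\lambda)\varphi(\lambda-d)\,d\lambda=\int_{\theta+\Delta}^\infty\varphi(\lambda-d)\,d\lambda.\tag{4.2}$$

The function $F(x)=Q(-z)-Q(x-z)$ is increasing and equals $\varphi(z)x+O(x^2)$. We have $E_PF(\Delta)\le\theta^{-2}$ and $F(\Delta)\ge-C\ell/\theta$. Hence $E_P|F(\Delta)|\le C\ell/\theta$. For $\mathcal G=\{\Delta\le\ell^2/\theta\}$, Markov's inequality and the expansion of $F$ give
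$$P(\mathcal G)\ge1-C/\ell,\qquad\theta E_P[\Delta\mid\mathcal G]\le o(1),\qquad\theta E_P[|\Delta|\mid\mathcal G]\le C\ell.\tag{4.3}$$

Define a law $\mu$ on the key and the path up to time $T$ as follows.

1. Draw $\Xi$ from $P(\cdot\mid\mathcal G)$.
2. Set $\Lambda=T\theta-\sqrt\varepsilon\,g$, where $g$ is an independent standard normal variable conditioned on $|g|\le\ell$.
3. Given $(K,X,B_T)$, fill in the path with Brownian bridges, as under $P$.

From now on, expectations, entropies and mutual informations refer to $\mu$. Put
$$\xi=\frac{\theta+\Delta-\Lambda}{\sqrt\varepsilon}=k+g+\frac{\theta\Delta}{k},\qquad h=P(Y\in A_K\mid K,B_T).$$
Let $P^A$ have density $h/\alpha$ with respect to $P$. Let $P^\theta$ be obtained from $P$ by adding the drift $\theta W$ on $[0,T]$.

**Lemma 4.1.** We have $h\ge Q(\xi)$ almost surely under $\mu$, and
$$D(\mu\|P)+E\psi(\xi)\le\theta^2/2+\ln(\theta\sqrt{2\pi})+o(1),\tag{4.4}$$
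$$D(\mu\|P^A)+D(\mu\|P^\theta)\le C\ell.\tag{4.5}$$

*Proof.* The ratio $\varphi((\lambda-\Lambda)/\sqrt\varepsilon)/\varphi(\lambda-d)$ has logarithmic derivative $-(T\lambda-\Lambda+\varepsilon d)/\varepsilon$. It decreases on $[\theta-x_0,\infty)$, because $\varepsilon d>x_0+\ell\sqrt\varepsilon$ for large $d$. The function $s-\mathbf 1_{[\theta+\Delta,\infty)}$ is nonnegative to the left of $\theta+\Delta$ and nonpositive to the right. Thus (4.2) gives
$$h\ge\int s(\Lambda+\sqrt\varepsilon\,x)\varphi(x)\,dx\ge Q(\xi).$$

Direct calculation, using (2.1), gives
$$D(\mu\|P)=T\theta^2/2-\tfrac12\ln\varepsilon-\tfrac12+o(1),$$
$$E\psi(\xi)=k^2/2+\tfrac12+\theta E\Delta+\ln(k\sqrt{2\pi})+o(1).$$
Adding these and using (4.3) proves (4.4).

Finally, $D(\mu\|P^\theta)=-\frac12\ln\varepsilon+O(1)$. Also $D(\mu\|P^A)=D(\mu\|P)-E\ln h+\ln\alpha$, which is at most $C\ell$ by (4.1) and (4.4). ∎

## 4.2 Estimating the watermark direction

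For $0<t<T$, put
$$O_t=\frac{TB_t-tB_T}{T-t},\qquad\kappa_t=\frac{tT}{T-t}.$$
Under $\mu$ we have $O_t=X+\sqrt{\kappa_t}\,G$, with $G$ independent of $(K,X,B_T)$. Let $\bar W_t=E[W\mid K,B_T,O_t]$. Its derivatives are taken with respect to $O_t$.

**Lemma 4.2.** There are $\tau\in[1-2\eta,1-\eta]$ and a unit vector $\hat W=\hat W(K,B_\tau)$ such that
$$E|W-\hat W|^2+E|W-\bar W_\tau|^2+E|\nabla\bar W_\tau|^2\le C\ell/\theta^2.$$

*Proof.* Under $P^A$ the drift is $\nabla\ln P(Y\in A_K\mid K,B_t)$, a function of $(K,B_t)$. Under $P^\theta$ it is $\theta W$. Compare both with the drift under $\mu$, using (T3) and (4.5). This gives
$$\int_0^T\mathrm{err}(t)\,dt\le C\ell/\theta^2,\qquad\mathrm{err}(t):=E\big|W-E[W\mid K,B_t]\big|^2.$$

Given $(K,B_T)$, both the density of $O_t$ and its product with $\bar W_t$ solve the heat equation in $\kappa_t$. Integration by parts gives
$$\frac{d}{d\kappa_t}E|W-\bar W_t|^2=E|\nabla\bar W_t|^2.$$
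Choose $t_1\in[1-\eta,1-\eta/2]$ with $\mathrm{err}(t_1)\le C\ell/\theta^2$. Since $d\kappa_t/dt\ge1$ and $E|W-\bar W_t|^2\le\mathrm{err}(t)$,
$$\int_{1-2\eta}^{1-\eta}\big(\mathrm{err}(t)+E|\nabla\bar W_t|^2\big)\,dt\le C\ell/\theta^2.$$
Choose $\tau$ where the integrand is at most its average. Let $\hat W$ be a unit vector nearest to $E[W\mid K,B_\tau]$. This at most doubles the distance to $W$. ∎

Write $\Omega=(K,B_\tau,B_T)$, $O=O_\tau$ and $\bar W=\bar W_\tau=E[W\mid\Omega]$. We abbreviate conditional divergences as
$$D(U\mid U')=E\,D(\mu_{U|U'}\|P_{U|U'}).$$
Define
$$p=\alpha\,\frac{d\mu_\Omega}{dP_\Omega},\qquad u=\ln p+\psi(\xi).$$
The density $d\mu/dP$ is a function of $(X,\Omega)$. The chain rule therefore turns (4.4) into our basic inequality:
$$\ln(1/\alpha)+D(X\mid\Omega)+Eu\le\theta^2/2+\ln(\theta\sqrt{2\pi})+o(1).\tag{4.6}$$
Moreover, $Ee^{-u}\le E[h/p]\le E_Ph/\alpha=1$. So $Eu\ge0$, and the negative part of $u$ has mean at most one. With (4.1) and (4.6), we obtain
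$$Eu\ge0,\qquad D(X\mid\Omega)+E|u|\le C\ell.\tag{4.7}$$
It remains to bound $D(X\mid\Omega)$ from below.

## 4.3 Pinning of the host

**Lemma 4.3.** There is a function $f$ such that $E|\langle\bar W,X\rangle-f(\Omega)|\le C\ell/\theta$.

*Proof.* The definition of $O$ gives
$$\langle\bar W,X\rangle=\langle\bar W,O\rangle-\langle\bar W-W,O-X\rangle-\Lambda+\frac{T}{T-\tau}\langle W,B_T-B_\tau\rangle.$$
The first term is a function of $\Omega$. We approximate each of the others by such a function, with mean absolute error at most $C\ell/\theta$.

For the second term, condition on $(K,X,B_T)$ and apply (T5) to $G\mapsto\bar W(X+\sqrt{\kappa_\tau}G)-W$. Lemma 4.2 gives
$$E\big(\langle\bar W-W,O-X\rangle-\kappa_\tau\operatorname{div}\bar W\big)^2\le C\ell/\theta^2.$$

For the third term, let $\hat\xi\in[k/2,2k]$ minimize $|\psi(\hat\xi)+\ln p|$. By (2.1), $|\xi-\hat\xi|\le2|u|/k$. Since $\Lambda=\theta+\Delta-\sqrt\varepsilon\,\xi$, equations (4.3) and (4.7) show that $\theta-\sqrt\varepsilon\,\hat\xi$ approximates $\Lambda$.

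For the fourth term, replace $W$ by $\hat W$. Write $B_T-B_\tau=(T-\tau)\theta W+Z'$. The drift contributes an error of at most
$$\theta\langle W-\hat W,W\rangle=\theta|W-\hat W|^2/2.$$
Let $w$ be a unit vector parallel to $W-\hat W$. Under $P^\theta$, the variable $\langle w,Z'\rangle$ is $\mathcal N(0,T-\tau)$. Applying (T1) to $\langle w,Z'\rangle^2/4$ gives $E\langle w,Z'\rangle^2\le C\ell$. Lemma 4.2 and the Cauchy–Schwarz inequality finish the proof. ∎

Put $X'=B_{-\varepsilon}$ and $X''=B_{-\ell\varepsilon}$. Under $P$, given $\Omega$, the vector $X'$ is Gaussian with covariance $\sigma^2I$, where
$$\sigma^2=\frac{(q-\varepsilon)(\tau+\varepsilon)}{q+\tau}\ge(1-2\eta-o(1))\rho^2.\tag{4.8}$$

**Lemma 4.4.** $D(X'\mid\Omega)\ge\ln(\sigma/\sqrt\varepsilon)-\frac12-o(1)$.

*Proof.* Put $c=1-\varepsilon/q$. Under $\mu$, $X'=cX+\sqrt{c\varepsilon}\,G$ with $G$ independent of $(X,\Omega)$. By Lemma 4.3, the variable
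$$\zeta=\big(\langle\bar W,X'\rangle-cf(\Omega)\big)/\sqrt\varepsilon$$
is within $C\ell/k$ of $\sqrt c\,\langle\bar W,G\rangle$ in $L^1(\mu)$.

Let $F=\min(\zeta^2/2,2\ell)$ when $|\bar W|\ge1-1/\ell$, and $F=2\ell$ otherwise. The second case has probability at most $C\ell^2/\theta^2$, because $E(1-|\bar W|^2)=E|W-\bar W|^2$. The truncated square is $2\sqrt\ell$-Lipschitz. Hence $EF\le\frac12+o(1)$.

On the other hand,
$$E_P[e^{-F}\mid\Omega]\le\frac{\sqrt\varepsilon}{\sigma(1-1/\ell)}+\theta^{-2}=(1+o(1))\frac{\sqrt\varepsilon}\sigma.$$
Apply (T1) to $-F$. ∎

## 4.4 Reduction to a list of directions

Adjoin to $P$ and $\mu$ an independent sequence $\omega$ of uniform variables. Put
$$\Pi''=(K,X''),\qquad\Pi'=(K,X'',\omega,X').$$
Given $(X,\Omega)$, these have the same law under $P$ and $\mu$. The chain rule gives
$$D(X\mid\Pi'',\Omega)\le D(X\mid\Omega),\qquad D(X'\mid\Omega)+D(X\mid\Pi',\Omega)\le D(X\mid\Omega).\tag{4.9}$$
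The law of $(\Pi',X)$ under $\mu$ has density at most $1/P(\mathcal G)=1+o(1)$ with respect to its law under $P$.

**Lemma 4.5.** Let $(\Pi,\varepsilon_1)$ be $(\Pi'',\ell\varepsilon)$ or $(\Pi',\varepsilon)$. Let $U$ be conditionally independent of $\Omega$ given $(\Pi,X)$, with $I(U;X\mid\Pi)<\infty$. Let $w=w(\Pi,U)$ satisfy $|w|\le1$, and put $D_U=D(\mu_{X|\Pi,U}\|P_{X|\Pi})$. Then
$$ED_U\le I(U;X\mid\Pi)+1.\tag{4.10}$$
There is a vector $\tilde X$, with law $\mathcal N(B_{-\varepsilon_1}+\varepsilon_1\theta w,\varepsilon_1I)$ given $(\Pi,U)$, such that
$$E\big[|X-\tilde X|^2\mid\Pi,U\big]\le4\varepsilon_1D_U+2\varepsilon_1^2\theta^2|w|^2.\tag{4.11}$$
With $R^2=E|X-\tilde X|^2$, it also satisfies
$$I(U;\Omega\mid\Pi)\le D(X\mid\Pi,\Omega)+\tfrac12\varepsilon_1\theta^2E|w|^2+\theta E\langle W,X-\tilde X\rangle+C\sqrt\ell\,R+CR^2.\tag{4.12}$$

*Proof.* We have $ED_U=I(U;X\mid\Pi)+D(X\mid\Pi)$, and the last term is at most $-\ln P(\mathcal G)$. This proves (4.10). Construct $\tilde X$ by (T2) and a translation, conditionally independently of $\Omega$ given $(\Pi,U,X)$. This gives (4.11).

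Put $D_*=E\,D(\mu_{\Omega|\Pi,U}\|P_{\Omega|\Pi})$. By the chain rule,
$$D_*=I(U;\Omega\mid\Pi)+D(\Omega\mid\Pi)\ge I(U;\Omega\mid\Pi)+D(\Omega\mid K,X)-D(X\mid\Pi,\Omega).$$

For an upper bound, compare the conditional law of $(\tilde X,\Omega)$ with $P_{X,\Omega|\Pi}$. Data processing and convexity give
$$D_*\le\tfrac12\varepsilon_1\theta^2E|w|^2+E\,D\big(\mu_{\Omega|K,X}\,\|\,P_{\Omega|K,B_0=\tilde X}\big).$$
Under $P$, the starting point enters only through the Gaussian density of $B_\tau$. The last term therefore equals
$$D(\Omega\mid K,X)+E\langle v,X-\tilde X\rangle+\frac{R^2}{2\tau},\qquad v=\frac{E[B_\tau-X\mid K,X]}\tau.$$
By (T2), applied to $B_\tau$ given $(K,X)$, we have $E|v-\theta W|^2\le2D(\mu\|P^\theta)/\tau\le C\ell$. Combining the two bounds on $D_*$ proves (4.12). ∎

The next proof uses the random-radius partition of Calinescu, Karloff and Rabani [18]. Put $\delta=\theta^{-1/4}$ and $J_0=\lceil e^{2/\delta}\rceil$.

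**Lemma 4.6.** There are unit vectors $c_0,\dots,c_{J_0}$ determined by $(\Pi'',\omega)$, and an index $J$ determined by $(\Pi'',\omega,X)$, such that
$$|W-c_J|\le2\delta\ \text{ if }J\ne0,\qquad\mu(J=0)\le C\ell^9\delta,\qquad H(J\mid\Pi',\Omega)=o(1).$$

*Proof.* **Step 1: $W$ has few likely locations.** Let $U=\theta W+G$ with a fresh $G$, and put $I_0=I(U;X\mid\Pi'')\le\theta^2/2$. Comparing the law of $U$ with $\mathcal N(\theta\hat W,I)$ gives
$$I_0-I(U;\Omega\mid\Pi'')=I(U;X\mid\Pi'',\Omega)\le\tfrac12\theta^2E|W-\hat W|^2\le C\ell.$$
Apply Lemma 4.5 with $\Pi=\Pi''$ and $w=0$, and use (4.7) and (4.9). We get
$$I_0\le C\ell+C\theta\sqrt{\ell\varepsilon(I_0+1)}+C\ell\varepsilon(I_0+1).$$
Hence $I_0\le C\ell k^2=C\ell^9$. By (T4), the estimate $\tilde W=E[W\mid\Pi'',U]$ has mean squared error at most $C\ell^9/\theta^2$.

Let $\nu$ be the law of $W$ given $\Pi''$. Let $\nu_W(r)$ be the $\nu$-mass of the closed ball of radius $r$ about $W$, with $\nu_W(r)=0$ for $r<0$. Consider the event
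$$\{|W-\tilde W|\le\delta/2,\ \ \nu_W(\delta)\le e^{-1/\delta}\}.$$
For fixed $(\Pi'',U)$, its values of $W$ all lie within $\delta$ of one another. They therefore have total $\nu$-mass at most $e^{-1/\delta}$. Apply (T1), comparing with the law under which $W$ and $U$ are independent given $\Pi''$. The event has probability at most $\delta(I_0+\ln2)$. Markov's inequality for $|W-\tilde W|^2$ now gives
$$\mu\big(\nu_W(\delta)\le e^{-1/\delta}\big)\le C\ell^9\delta.\tag{4.13}$$

**Step 2: the list.** Use $\omega$ to draw $c_1,\dots,c_{J_0}$ independently from $\nu$, and an independent radius $r$ uniformly from $[\delta,2\delta]$. Let $c_0$ be any fixed unit vector. Let $J$ be the first index $j\ge1$ with $|c_j-W|\le r$, or zero if there is none. By (4.13),
$$\mu(J=0)\le C\ell^9\delta+\exp(-e^{1/\delta}).$$

**Step 3: recovering the index.** Define $\hat J$ in the same way from $\hat W$. Condition on $(\Pi'',W,\hat W)$, and put $x=|W-\hat W|$ and $a(r)=\nu_W(r)+1/J_0$. If $J\ne\hat J$, then some list vector is within $r+x$ of $W$, and the first such vector is not within $r-x$. Given $r$, this has probability at most
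$$\big(a(r+x)-a(r-x)\big)\min\left\{J_0,\frac1{\nu_W(r+x)}\right\}\le2\ln\frac{a(r+x)}{a(r-x)}.$$
The logarithm has integral $2x\ln(J_0+1)$ over all real $r$. Consequently,
$$\mu(J\ne\hat J)\le\frac{4\ln(J_0+1)}\delta E|W-\hat W|\le\frac{C\sqrt\ell}{\theta\delta^2}.$$
The index $\hat J$ is a function of $(\Pi',\Omega)$, and $\sqrt\ell/(\theta\delta^3)\to0$. Fano's inequality completes the proof. ∎

## 4.5 The exact constant

**Lemma 4.7.** $D(X\mid\Pi',\Omega)\ge\ln(k\sqrt{2\pi})+\frac12-\gamma-o(1)$.

*Proof.* Apply Lemma 4.5 with $\Pi=\Pi'$, $U=J$ and $w=c_J$. Then $R^2\le C\varepsilon/\delta$, so the last two terms of (4.12) tend to zero.

We may also replace $W$ by $c_J$ in (4.12). On $\{J\ne0\}$ this costs at most $2\delta\theta R\le Ck\sqrt\delta=o(1)$. For the other event, (4.10) applied to $\mathbf 1_{\{J=0\}}$ shows that $E[D_J;J=0]\le1+\ln2$. By (4.11) and the Cauchy–Schwarz inequality, the cost there is at most $Ck^2\sqrt{\mu(J=0)}=o(1)$.

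Put
$$G'=(X-X')/\sqrt\varepsilon,\qquad\chi=\langle c_J,G'\rangle,\qquad p_j=\mu(J=j\mid\Pi').$$
Then $\theta E\langle c_J,X-\tilde X\rangle=kE\chi-k^2$. Lemma 4.6 gives $I(J;\Omega\mid\Pi')=H(J\mid\Pi')-o(1)$. Thus (4.12) becomes
$$D(X\mid\Pi',\Omega)\ge E\big[-\ln p_J-k\chi+k^2/2\big]-o(1).\tag{4.14}$$

Let $\Gamma$ be the maximum in Lemma 2.3, formed from $c_j$, $p_j$ and $G'$, with $t=k/4$. Fix $n>0$. We claim that, with a uniform error term,
$$-\ln p_J-k\chi+\frac{k^2}2\ge\ln(k\sqrt{2\pi})+\min\left\{\frac{(\chi-k)^2}2,n\right\}-\max\{\Gamma,-n\}-o(1).\tag{4.15}$$
If $\chi<k/4$, the left side is at least $k^2/4$, which suffices. Otherwise $-\ln p_J\ge\psi(\chi)-\Gamma$. The claim then follows from (2.1) and $\ln(\chi/k)\ge-4|\chi-k|/k$.

Under $P$, the vector $G'$ is standard normal given $\Pi'$. Lemma 2.3 and the density bound after (4.9) give
$$E\max\{\Gamma,-n\}\le E\max\{\Gamma_0,-n\}+o(1).$$

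Under $\mu$, condition on $(\Pi'',\omega,X)$. This fixes $c_J$, while $X'$ remains a point on a Brownian bridge. Hence $\chi$ is conditionally Gaussian with variance $1-1/\ell$. The expected truncated square of a Gaussian is smallest when its mean is zero. For a standard normal $g_0$, we get
$$E\min\{(\chi-k)^2/2,n\}\ge E\min\{g_0^2/2,n\}-o(1).$$
Insert these bounds into (4.14) and (4.15). Let $d\to\infty$ and then $n\to\infty$. ∎

*Proof of Theorem 2.1(a).* Add Lemmas 4.4 and 4.7, using (4.8), (4.9) and $k/\sqrt\varepsilon=\theta$. This gives
$$D(X\mid\Omega)\ge\ln(\rho\theta\sqrt{2\pi})-\gamma+\tfrac12\ln(1-2\eta)-o(1).$$
Substitution in (4.6) yields
$$\ln(1/\alpha)\le\theta^2/2-\ln\rho+\gamma-Eu-\tfrac12\ln(1-2\eta)+o(1).\tag{4.16}$$
Since $Eu\ge0$ and $\eta$ is arbitrary, the theorem follows. ∎

# Chapter 5 Optimality for Data Hiding

A data hiding scheme with key $K_0$ gives a verification scheme with key $K=(K_0,m)$, where $m$ is the message. Its acceptance set is the decoding region of $m$, so $\alpha=1/M$. We may assume (4.1), since otherwise $M<e^{\theta^2/2}$ already. All of Chapter 4 then applies. The decoding regions are disjoint, and this improves the bound $Eu\ge0$.

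**Lemma 5.1.** For such a scheme, $Eu\ge\gamma-o(1)$.

*Proof.* Put $\Omega_0=(K_0,B_\tau,B_T)$, and let $\pi_m=\mu(m\mid\Omega_0)$. Then $p=\pi_m\,d\mu_{\Omega_0}/dP_{\Omega_0}$. It follows that
$$Eu\ge Eu',\qquad u':=\ln\pi_m+\psi(\xi).$$
Given $\Omega_0$, the values of $h$ for the different messages sum to one. Hence
$$Ee^{-u'}\le E[h/\pi_m]\le1.\tag{5.1}$$

**Step 1: using disjointness.** Given $\Omega_0$, each message has one estimated direction $\hat W$. It also has a set
$$\mathcal C=\{y:B_T+\sqrt\varepsilon\,y\in A_K\},$$
and these sets are disjoint for different messages. Fix an integer $n$, and let $G$ be fresh. Define
$$\mathcal I=[\xi-2\ell^2/k,\ \xi+2\ell^2/k],\qquad F(x)=\min\{1/Q(x),\ e^n/\pi_m\}\,\mathbf 1_{\mathcal I}(x).$$
Enlarge $\mathcal I$ to $[k/2,\infty)$ and average over messages with weights $\pi_m$. For each $G$, only one message contributes. Lemma 2.3 therefore gives
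$$E\big[\mathbf 1_{\mathcal C}(G)F(\langle\hat W,G\rangle)\big]\le E\min\{e^{\Gamma_0},e^n\}+o(1)=n+1-\gamma+r_n+o(1),\tag{5.2}$$
where $r_n\to0$ as $n\to\infty$. The equality uses the fact that $e^{-\Gamma_0}$ is exponential, together with $\int_x^\infty e^{-y}y^{-1}dy=-\ln x-\gamma+O(x)$.

**Step 2: replacing the direction.** For unit vectors $w,w'$, the events $\{\langle w,G\rangle>x\}$ and $\{\langle w',G\rangle>x\}$ differ with probability at most $2|w-w'|\varphi(x)$. To see this, rotate $w$ into $w'$: the expected number of crossings of the level $x$ is $\sqrt{2/\pi}\,\varphi(x)$ per unit angle. Also,
$$\int\varphi\,|dF|\le2\sup_{\mathcal I}\psi'+\int_{\mathcal I}\psi'^2\le Ck\ell^2.$$
So replacing $\hat W$ by $W$ in (5.2) costs at most $Ck\ell^2E|W-\hat W|=o(1)$.

**Step 3: evaluating along $W$.** After the replacement, the expectation over $G$ is at least
$$\int_{\mathcal I}s(\Lambda+\sqrt\varepsilon\,x)\,b(x)\,\psi'(x)\,dx,\qquad b(x)=\min\{1,e^{n-\ln\pi_m-\psi(x)}\}.\tag{5.3}$$
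The factor $s(\Lambda+\sqrt\varepsilon\,x)$ vanishes to the left of $\mathcal I$ and is at most one. By (4.2),
$$\int_{\mathcal I}\big(s(\Lambda+\sqrt\varepsilon\,x)-\mathbf 1_{\{x>\xi\}}\big)\varphi(\Lambda+\sqrt\varepsilon\,x-d)\,dx\ge0.$$
On $\mathcal I$, the last factor is $\varphi(z)(1+O(\ell^2/\theta))$, while $\psi'=k(1+O(\ell/k))$. Since $\mathcal I$ has length $4\ell^2/k$,
$$\int_{\mathcal I}\big(s(\Lambda+\sqrt\varepsilon\,x)-\mathbf 1_{\{x>\xi\}}\big)\psi'(x)\,dx\ge-C\ell^3/k=-o(1).$$

Suppose $-\ell\le u'\le n$. Then $b=1$ to the left of $\xi$, and $b\le1$ to the right. Inserting $b$ in the last integral can only increase it. Thus (5.3) is at least
$$\int_{u'}^{u'+\ell^2}\min\{1,e^{n-y}\}\,dy-o(1)=n+1-u'-o(1).$$

By (5.1), the event $u'<-\ell$ contributes $o(1)$ to $E[n+1-u']$. The event $u'>n$ contributes at most $\mu(n<u'\le n+1)$. Comparison with (5.2) now gives
$$Eu'\ge\gamma-r_n-\mu(n<u'\le n+1)-o(1).$$
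Average over $n=n_0,\dots,2n_0-1$. The probabilities average to at most $1/n_0$. Let $d\to\infty$ and then $n_0\to\infty$. ∎

*Proof of the upper bound in Theorem 2.2.* Insert Lemma 5.1 and $\alpha=1/M$ into (4.16), and let $\eta\downarrow0$. We obtain $\ln M\le\theta^2/2-\ln\rho+o(1)$. ∎

# Chapter 6 Conclusions and Future Work

## 6.1 Conclusions

Within the model and limit of Chapter 2, the theorems have three consequences.

1. **Host rejection is unnecessary.** Any scheme that respects the allowances of Theorem 2.1(b) satisfies (2.2). It cannot reduce the false alarm probability of the many-sided scheme by a fixed factor.

2. **Blind detection has an exact price.** With the host at the detector, the Neyman–Pearson lemma gives the optimum $Q(\theta)$. The blind optimum is larger by the factor $(1+o(1))e^{-\gamma}\sqrt{2\pi}\,\rho\theta$, or about $1.41\rho\theta$.

3. **Detection and decoding differ by an exact factor.** Using an optimal decoder as a detector gives false alarm probability $1/M^*$. The optimal detector achieves $(e^{-\gamma}+o(1))/M^*$.

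## 6.2 Future work

We have not quantified the $o(1)$ terms, so the results do not predict performance at a given small energy. The converses hold for every $N$, but attainment is proved only for weak watermarks in long hosts. The scheme also needs exponentially many patterns in $d^2$.

Non-Gaussian hosts, other attacks, and allowances that depend on the host are outside the theorems. The last case, which includes the contrast masking studied in [1], is a natural next problem.

# Appendix A Proof of Lemma 2.3

Šidák's inequality [19] states that $\Pr(|\xi_j|\le t_j\ \forall j)\ge\prod_j\Pr(|\xi_j|\le t_j)$ for every centered Gaussian vector. We need a one-sided version. The doubling argument below follows the centered Gaussian correlation inequality of Nakamura and Tsuji [20]. Centering truncated Gaussians by an exponential tilt follows Mulgund [21].

For log-concave functions $f_j:\mathbb R\to[0,1]$, put
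$$\mathcal Z(f)=E\prod_jf_j(\langle w_j,G\rangle),\qquad(\mathcal Df_j)(y)=\int f_j\Big(\frac{y+x}{\sqrt2}\Big)f_j\Big(\frac{y-x}{\sqrt2}\Big)\varphi(x)\,dx.$$
Write $\mathcal Z(f)^2$ using two independent Gaussian vectors, and condition on their sum. Each factor is then an even log-concave function of one projection of their difference. Such a function is a mixture of indicators of symmetric intervals. Šidák's inequality gives $\mathcal Z(f)^2\ge\mathcal Z(\mathcal Df)$. By Prékopa's theorem, $\mathcal D$ preserves log-concavity. Hence
$$\mathcal Z(f)^n\ge\mathcal Z(\mathcal D^rf),\qquad n=2^r.\tag{A.1}$$

Take $f_j=\mathbf 1_{(-\infty,t_j]}$ with $t_j\ge t$ and $t$ large. Choose $\lambda_j\in(0,1)$ solving
$$\lambda_j=\varphi(t_j-\lambda_j)/\Phi(t_j-\lambda_j).$$
Then $f_j(x)\varphi(x)=C_je^{-\lambda_jx}h_j(x)$, where $h_j$ is a bounded probability density with mean zero and $C_j=e^{\lambda_j^2/2}\Phi(t_j-\lambda_j)$.

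The map $f\varphi\mapsto(\mathcal Df)\varphi$ is normalized self-convolution. Therefore
$$(\mathcal D^rf_j)(y)\,\varphi(y)=C_j^n\,e^{-\lambda_j\sqrt n\,y}\,h_{j,n}(y),$$
where $h_{j,n}$ is the density of $n^{-1/2}$ times a sum of $n$ independent samples from $h_j$. By the local central limit theorem, $h_{j,n}$ is bounded below on $[-1,1]$ for large $n$. Restrict the right side of (A.1) to $|G|\le1$, take $n$th roots, and let $n\to\infty$. This gives $\mathcal Z(f)\ge\prod_jC_j$.

Since $\lambda_j\le2\varphi(t_j-1)$, we have $-\ln\Phi(t_j-\lambda_j)\le e^{c(t)}Q(t_j)$, with $c(t)\to0$. Thus
$$\Pr(\langle w_j,G\rangle\le t_j\ \forall j)\ge\exp\Big(-e^{c(t)}\sum_jQ(t_j)\Big).$$

Finally, fix a real $y$ and discard the indices with $p_j=0$. Let $t_j$ be the least number at least $t$ with $Q(t_j)\le p_je^{-y}$. Up to a null set, the event on the left implies $\Gamma\le y$. Hence $\Pr(\Gamma\le y)\ge\exp(-e^{c(t)-y})$. ∎
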